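\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}[2]{p(\tfrac{#1}{#2})}
\newcommand{\DoI}{\mathrm{DoI}}

\title{Steering Jump Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Jump Schelling Game, agents of two types live on a graph and move to empty nodes to obtain a better mix of neighbors. For single-peaked utilities, which express a preference for diversity, it is known that improving jumps can cycle and that it is NP-hard to decide whether they can lead to an equilibrium. We ask where a broker can lead the agents if she may only recommend strictly improving jumps, one at a time.

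The answer is almost anywhere. Consider a peak $\Lambda>\frac3{11}$ and a connected regular graph with $n$ nodes and fixed degree at least~$3$, in which both types and the empty nodes each take up a constant fraction of the nodes. We prove that all but an exponentially small fraction of the states can be reached from one another by $O(n)$ improving jumps. From each of them, every target state can be reached up to $O(1)$ nodes. This fails on rings, and on cubic graphs with $\Lambda\le\frac3{11}$, but it holds for every peak if the degree is at least~$18$. It also holds for the standard monotone utility if the degree is at least~$6$. For $\Lambda\ge\frac12$ and a low vacancy rate, we deduce that almost every state can be guided to an equilibrium. On toroidal grids with a small minority, the broker can even choose between an almost optimally integrated equilibrium and one that asymptotically attains the general upper bound on the Price of Anarchy.
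\end{abstract}

\section{Introduction}

Schelling's model of residential segregation~\cite{Sch71} connects what individuals want with the city that they end up living in. Agents of two types relocate when they dislike the composition of their neighborhood, and even a mild bias towards the own type produces large homogeneous regions. Later work asked what happens if agents prefer mixed neighborhoods~\cite{Zha04,PV07}. In Algorithmic Game Theory this led to Schelling games with single-peaked utilities, in which agents either swap locations~\cite{BBLM22} or jump to empty nodes~\cite{FLMS23}.

Behind these models lies the question of how far the preferences of the agents determine the outcome. Friedrich, Lenzner, Molitor and Seifert~\cite{FLMS23} suggest a way to make it precise. They observe that selfish agents can be coordinated by recommending improving jumps, and they prove that it is NP-hard to decide whether such recommendations can lead to an equilibrium. But a broker who makes recommendations, such as a real estate agent or a housing platform, may have other aims than stability. Which states can she reach?

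We show that, on large classes of graphs, the preferences place almost no restriction on her. Starting from a random placement, she can produce any pattern up to a constant number of nodes, although every single jump strictly benefits the agent who makes it.

\paragraph{Model.}
We use the model of~\cite{FLMS23}. A \emph{game} $(G,r,b,\Lambda)$ is played on a connected graph $G=(V,E)$ with $n=|V|$ nodes and maximum degree~$\Delta$. We write $N(v)$ and $N[v]$ for the open and the closed neighborhood of~$v$. There are $r$ red agents, $1\le b\le r$ blue agents and $e=n-r-b\ge1$ empty nodes. A \emph{configuration} gives each node a \emph{content}, which is red, blue or empty. A \emph{state} is a configuration with exactly $r$ red and $b$ blue nodes. Thus we do not distinguish between agents of the same color.

An agent has \emph{view} $(s,o)$ if she has $s$ neighbors of her own color and $o$ neighbors of the other color. Her \emph{fraction} is $f=\frac{s+1}{s+o+1}$ and her utility is $p(f)$. The function $p$ has its peak at $\Lambda\in(0,1)$: it is strictly increasing on $[0,\Lambda]$ with $p(0)=0$, and $p(x)=p\big(\frac{\Lambda(1-x)}{1-\Lambda}\big)$ for $x\in[\Lambda,1]$. An agent with $o=0$ is \emph{segregated} and has utility~$0$. All other agents have positive utility. Views with $s+o\le\Delta$, and their fractions, are \emph{feasible}, and $u^*$ denotes the largest utility of a feasible view. The definition of $p$ gives
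\begin{equation}\label{eq:threshold}
\p14<\p13 \quad\Longleftrightarrow\quad \Lambda>\tfrac3{11}.
\end{equation}

A \emph{jump} takes one agent to an empty node. It is \emph{improving} if it strictly increases her utility. A state without improving jumps is a \emph{Nash Equilibrium} (NE). The \emph{degree of integration} $\DoI$ of a state is its number of non-segregated agents. The \emph{Price of Anarchy} (PoA) is the largest DoI of a state divided by the smallest DoI of a NE. The \emph{$4$-regular torus} and the \emph{$8$-regular torus} are the square toroidal grids with the von Neumann and the Moore neighborhood.

\paragraph{Related Work.}
Schelling's random process was analyzed on rings by Brandt et al.~\cite{BIKK12} and on tori by Immorlica et al.~\cite{IKLZ17}. Zhang~\cite{Zha04} shows that agents who prefer integration can segregate under noisy swaps with transferable utility. Pancs and Vriend~\cite{PV07} find segregation of such agents under best responses. These works study one specific process, whereas we study the set of all outcomes that improving moves permit.

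Strategic Schelling games were introduced by Chauhan et al.~\cite{CLM18}, and Echzell et al.~\cite{EFL19} identify thresholds for their convergence. Agarwal et al.~\cite{AEG21} study agents who maximize their fraction of same-type neighbors and introduce the DoI. Kreisel et al.~\cite{KBFN24} show that deciding equilibrium existence is NP-hard in that model. Narayanan et al.~\cite{NSV23} consider the reversed utility. Bil\`o et al.~\cite{BBLM22} introduce the single-peaked swap game.

Closest to our work is~\cite{FLMS23}. Besides the hardness result, it gives improving response cycles for every peak, sufficient conditions for the existence of a NE, and the bound $\mathrm{PoA}\le\Delta$. Our first gadget develops the cycle in its Theorem~2.1, and our target equilibria are of the kind constructed in its Theorem~3.5.

Our main result is an analogue of McKelvey's theorem~\cite{McK76} that, in multidimensional spatial voting without a majority winner, an agenda setter can lead myopic voters from any policy to any other. Control over the order of moves in games is studied in~\cite{IMR08,BFNR11,AS12,FST17}. Johnston et al.~\cite{JSST23} find a giant strongly connected component in the best-response graph of a random game with many players. Their argument uses random preferences, while ours are fixed and identical for all agents. Our proofs borrow two general ideas: the money pump from decision theory~\cite{DMS55}, and the mobile clusters that carry particles through kinetically constrained lattice gases~\cite{BT04}.

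\paragraph{Our Contribution.}
Call a game \emph{steerable} if it has a set of states that can be reached from one another by $O(n)$ improving jumps, that comes within $O(1)$ nodes of every state, and that contains all but an exponentially small fraction of the states when $b,e=\Omega(n)$. Here $\Delta$ is fixed. In Section~\ref{sec:dynamics} we prove that a game is steerable whenever $b$ and $e$ exceed a constant depending on~$\Delta$ and one of the following holds:
\begin{itemize}
\item $\Lambda=\frac12$ and $G$ has minimum degree at least $3$ (Theorem~\ref{thm:half});
\item $\Lambda>\frac3{11}$ and $G$ is regular with $\Delta\ge3$ (Theorem~\ref{thm:regular});
\item $\Lambda$ is arbitrary and $G$ is regular with $\Delta\ge18$ or is the $8$-regular torus (Theorem~\ref{thm:regular}).
\end{itemize}
The jumps can be computed in polynomial time. Neither bound in the second item can be lowered. In particular, cubic graphs show a sharp transition: for $\Lambda\le\frac3{11}$ all improving sequences end after at most $6n$ jumps, and for larger peaks the game is steerable.

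The known cycles rule out a potential function on particular graphs. Steerability says much more. On every graph covered by our theorems, a Lipschitz measure of segregation that is monotone along improving jumps must be constant up to an additive $O(1)$.

In Section~\ref{sec:equilibria} we steer into exact equilibria, for $\Lambda\ge\frac12$, regular graphs with $\Delta\ge3$, and $b,e=\Omega(n)$. If the vacancy rate is at most $\frac1{15\Delta}$, then the reachability question of~\cite{FLMS23} has a positive answer for almost every initial state. On tori of suitable side length with $b+e$ bounded away from $\frac n{\Delta+1}$ from below, the same initial state leads to two equilibria whose DoI differs by the factor $\Delta-o(1)$, which is asymptotically the largest possible.

Finally, the phenomenon is not confined to single-peaked utilities. In Section~\ref{sec:monotone} we prove steerability for the monotone model of~\cite{AEG21}, on graphs of minimum degree at least~$6$ and on the $4$-regular torus.

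\section{Game Dynamics}\label{sec:dynamics}

We start with the precise form of the property that we prove.

\begin{definition}\label{def:steerable}
A game is \emph{$K$-steerable} if there is a set $\mathcal S$ of states such that
\begin{enumerate}
\item[(S1)] for all $\sigma,\tau\in\mathcal S$, some sequence of at most $Kn$ improving jumps leads from $\sigma$ to $\tau$;
\item[(S2)] every state differs from some state in $\mathcal S$ on at most $K$ nodes;
\item[(S3)] the fraction of states outside $\mathcal S$ is at most $Kn^2\exp(-\varepsilon^Kn/K)$, where $\varepsilon=\min(b,e)/n$.
\end{enumerate}
\end{definition}

For example, take a steerable game on a large torus with $b,e=\Omega(n)$, and let the target consist of a red and a blue band separated by empty rows. Then strictly improving jumps lead from almost every state to a state in which all but $O(1)$ agents have utility~$0$.

The proof has two ingredients of constant size. A \emph{pump} attracts an agent with a good location, takes away what made the location good, and then resets itself. Afterwards the agent accepts any location with positive utility. A \emph{cursor} uses such moves to rewrite any nearby node, and it travels by writing a copy of itself.

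Until Section~\ref{sec:limits}, the graph $G$ has minimum degree at least~$3$. Asymptotic notation hides constants that depend only on~$\Delta$. We assume that $n$ is large in terms of $\Delta$, which will follow from the hypothesis $b,e\ge K$.

\subsection{Pumps and Cursors}\label{sec:framework}

Fix an inclusion-maximal set $T\subseteq V$ of nodes with pairwise distance at least~$23$. Every node is within distance $22$ of $T$, so $|T|=\Omega(n)$. By a \emph{ball} we mean the set of nodes within distance $11$ of some $t\in T$. The balls are pairwise disjoint. For each $t\in T$ we fix a shortest path $t=v_0,v_1,\dots,v_{11}$, the \emph{spine} of its ball. It exists because $n$ is large.

A \emph{gadget} prescribes a pattern of contents on $O(1)$ balls. Nodes of these balls that we do not mention are empty. Some nodes of a gadget are its \emph{sites}, and all neighbors of a site belong to the gadget. Hence utilities on sites do not depend on the outside, and utilities outside do not depend on the sites. A configuration \emph{displays} a gadget if it agrees with its pattern. When we say that a gadget \emph{exists}, we mean that it can be built on every choice of sufficiently many balls.

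We relax jumps as follows. An \emph{insertion} adds a new agent on an empty node where she has positive utility. A \emph{$\theta$-deletion} removes an agent whose utility is less than~$\theta$. Both are \emph{$\theta$-operations}. A \emph{$\theta$-move} is a $\theta$-deletion followed by an insertion of the same color on another node. Note that a $\theta$-move may decrease the utility of the moved agent.

\begin{definition}
A \emph{$\theta$-pump} is a gadget with the following property. In every configuration that displays it, the result of every $\theta$-move between two nodes outside the gadget can be obtained by $O(1)$ improving jumps among these two nodes and the sites. In particular, the pump is displayed again afterwards.
\end{definition}

A \emph{spot} for a color is a site whose prescribed neighbors give an agent of that color a utility in $(0,\theta)$. A \emph{$\theta$-station of capacity $M$} consists of a $\theta$-pump and, on further balls, $2M$ numbered spots for each color, of which the first $M$ are occupied. A station can \emph{execute} $\theta$-operations outside itself. A deletion is a $\theta$-move to the first free spot, and an insertion is a $\theta$-move from the last occupied spot. For $\theta\ge\p12$ spots exist: we use the view $(0,2)$ if $\Lambda\ge\frac12$ and the view $(1,1)$ otherwise.

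For the rest of this subsection, $\theta=u^*$. We first show that one neighbor suffices to enable any operation.

\begin{lemma}\label{lem:enable}
Let $x$ and $w$ be adjacent, and fix the contents of all nodes other than~$w$. If $x$ is empty, then for each color there is a color on $w$ that permits its insertion on~$x$. If $x$ is occupied, then some color on $w$ permits the deletion of the agent on~$x$.
\end{lemma}
\begin{proof}
For an insertion, give $w$ the other color. For a deletion, let $(s,o)$ be the view of the agent when $w$ is empty. If $o=0$, give $w$ her color, so that she has utility~$0$. Otherwise the feasible views $(s,o+1)$, $(s,o)$, $(s+1,o)$ have strictly increasing fractions. The middle one has a larger utility than the worse of the other two. Hence one of these two has utility less than~$u^*$.
\end{proof}

Next we construct a node that can be rewritten without outside help. Let $z_0,\dots,z_5$ be a shortest path. Its \emph{head} is the set $H=\big(N[z_1]\cup\dots\cup N[z_4]\big)\setminus\{z_5\}$ with the following pattern. The nodes $z_1,\dots,z_4$ are empty. With $d=\deg(z_1)$, the node $z_0$ is red if $\p1d<u^*$ and blue otherwise. All other nodes of $H$ are red.

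\begin{lemma}\label{lem:head}
Suppose that a configuration agrees with this pattern on $H\setminus\{z_4\}$. Then $z_4$ can be given any content by $O(1)$ operations on $z_1,\dots,z_4$, after which $z_1,z_2,z_3$ are empty again.
\end{lemma}
\begin{proof}
Each of $z_1,\dots,z_4$ has a red neighbor off the path, so a blue agent can always be inserted there. We describe four routines. A routine at $z_j$ starts and ends with $z_1,\dots,z_{j-1}$ empty, and its only net effect is on~$z_j$.
\begin{enumerate}
\item[(A)] For $1\le j\le3$, an agent on $z_j$ can be removed if $z_{j+1}$ is empty.
\item[(B)] For $2\le j\le4$, a blue agent on $z_j$ can be removed.
\item[(C)] For $3\le j\le4$, a red agent can be placed on $z_j$ if this node is empty.
\item[(D)] A red agent on $z_4$ can be removed.
\end{enumerate}
Consider (A) for $j=1$. If $z_0$ is red, the agent has utility $0$ or $\p1d<u^*$. If $z_0$ is blue, then $\p1d=u^*$. A red $z_0$ would thus not permit the deletion of a blue agent, so a blue $z_0$ does, by Lemma~\ref{lem:enable}. A red agent has fraction $\frac{d-1}d$. Since $\frac1d<\frac12<\frac{d-1}d$, her utility is less than $u^*$, as otherwise $\p12>u^*$.

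Routine (A) for $j-1$ gives (B) for $j$. Indeed, if $z_j$ is blue, then either color can be inserted on $z_{j-1}$. Insert the color given by Lemma~\ref{lem:enable}, delete the agent on $z_j$, and clear $z_{j-1}$ by (A). In turn, (B) for $j\le3$ gives (A) for $j$, because a red agent on $z_j$ is segregated when $z_{j-1}$ and $z_{j+1}$ are empty. This proves (A) and (B).

For (C), insert blue on $z_{j-1}$, insert red on $z_j$, and clear $z_{j-1}$ by (B). For (D), place on $z_3$ the color given by Lemma~\ref{lem:enable}, directly or by (C). Then delete the agent on $z_4$ and clear $z_3$ by (A).
\end{proof}

The \emph{cursor} $C_t$ at $t\in T$ consists of two heads that face each other on the spine: the head $H$ of $v_0,\dots,v_5$ and the head $H'$ of $v_{11},\dots,v_6$. They are disjoint, they lie in the ball of $t$, and neither contains $v_5$ or~$v_6$. Moreover, $t\in H$.

\begin{lemma}\label{lem:cursor}
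Suppose that a configuration displays $C_t$, and let $x\notin C_t$ be within distance $56$ of~$t$. Then $O(1)$ operations, on at most $67$ distinct nodes, give $x$ any desired content and restore all other nodes.
\end{lemma}
\begin{proof}
Take a shortest path from $x$ to $C_t$. By symmetry, assume that it ends in $H'$. Continue inside $H'$ to $v_7$, and then to $v_6$ and $v_5$. This walk avoids $H$ and has at most $62$ edges. Hence there is a path $v_5=y_1,\dots,y_\ell=x$ outside $H$ with $\ell\le63$. Let $y_0=v_4$.

We claim that, in every configuration that agrees with the head pattern on $H\setminus\{v_4\}$, the node $y_i$ can be given any content by $O(4^i)$ operations on $v_1,\dots,v_4,y_1,\dots,y_i$, with all other nodes restored. For $i=0$ this is Lemma~\ref{lem:head}. For $i>0$, we use the claim for $y_{i-1}$ at most three times. By Lemma~\ref{lem:enable}, we can set $y_{i-1}$ so that the agent on $y_i$ can be deleted, and then so that the desired color can be inserted. Finally, we restore $y_{i-1}$.
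\end{proof}

We can now reduce steerability to the existence of a pump.

\begin{proposition}\label{prop:main}
If a $u^*$-pump exists, then there is $K=O(1)$ such that the game is $K$-steerable whenever $b,e\ge K$. For fixed $\Delta$, the sequences in (S1) can be computed in polynomial time.
\end{proposition}
\begin{proof}
Let $\beta$ be the largest size of a ball, $M=3\beta+70$ and $q=M+2$. Fix $m=\Omega(n)$ pairwise disjoint $u^*$-stations of capacity $M$, leaving at least one ball unused. Let $\mathcal S$ consist of the states that display at least $q$ of these stations and at least one cursor.

For (S2), choose $q$ stations and a cursor in an unused ball. They cover a set $U$ of $O(1)$ nodes. If $K>|U|$, then every state has all three contents outside~$U$. So we can correct each node of $U$ by exchanging its content with that of a node outside~$U$. This changes at most $2|U|$ nodes.

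For (S3), make each node red, blue or empty independently with probabilities $\frac rn,\frac bn,\frac en$. If each station has at most $w$ nodes, then the stations are displayed independently, each with probability at least $\varepsilon^w$. Their number $X$ satisfies
\[
\Pr[X<q]\le2^q\,\mathbb E[2^{-X}]\le2^q\exp(-\varepsilon^wm/2).
\]
Similarly, no cursor is displayed with probability at most $\exp(-\varepsilon^\beta|T|)$. The vector $(r,b,e)$ is the most likely of at most $(n+1)^2$ vectors of counts, and conditioning on it yields a uniformly random state. This gives (S3).

For (S1), let $\sigma,\tau\in\mathcal S$. We first connect them by exchanges, then by operations, and finally by improving jumps.

\emph{Exchanges.} Call two nodes of $T$ \emph{linked} if their distance is at most $45$. This defines a connected graph on~$T$. Fix a depth-first tour of it, which has length $O(n)$. Assign each node of $G$ to a node of $T$ within distance $22$, and order $V$ by the first visit of the tour to the assigned node.

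We maintain a state $\pi$, the \emph{plan}, which starts as $\sigma$ and changes by exchanging the contents of two nodes. Choose $q$ stations displayed by $\sigma$ and $q$ stations displayed by~$\tau$. In a first phase, we build the chosen stations of $\tau$ by $O(1)$ exchanges with nodes outside all chosen stations, as for (S2). The chosen stations of $\sigma$ are not affected. In a second phase, we list in order the nodes that are red in $\pi$ but not in $\tau$, and also those that are red in $\tau$ but not in~$\pi$. The lists have equal length, and we exchange their $i$-th entries for $i=1,2,\dots$. A third phase does the same for blue, after which $\pi=\tau$. The last two phases touch only nodes on which $\pi$ and $\tau$ differ. Hence the plan displays at least $q$ stations at all times.

\emph{Operations.} We place two tokens on nodes of $T$. Between the steps described next, the current configuration is the plan, overwritten with a cursor at each token. Initially both tokens are at a cursor that $\sigma$ displays, so the configuration is~$\sigma$.

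A token steps from $t$ to a linked node $t'$ as follows. Unless the other token is on $t'$, we write $C_{t'}$ node by node, using $C_t$ and Lemma~\ref{lem:cursor}. Then, unless the other token is on $t$, we use $C_{t'}$ to give the nodes of $C_t$ their contents in the plan.

To carry out an exchange of $x$ and $x'$, we bring the tokens to the nodes assigned to $x$ and $x'$. We rewrite $x$ and $x'$ by Lemma~\ref{lem:cursor}, skipping a node that lies in the cursor of a token, and we update the plan. At the very end, both tokens walk to a cursor that $\tau$ displays, so the configuration is~$\tau$.

The first phase and the final walk take $O(n)$ token steps. In each other phase, each token walks to the start of the tour and follows it once. In total we use $O(n)$ operations. At any time, the configuration differs from the plan only on three cursors, on the nodes used by Lemma~\ref{lem:cursor}, and on $x$ and $x'$. These are at most $M$ nodes.

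\emph{Improving jumps.} Let $\rho$ be a configuration in this sequence. Its numbers of red and blue agents are within $M$ of $r$ and~$b$. For a station $S$ that $\rho$ displays, let $\rho[S]$ be the state obtained by correcting these numbers on the spots of $S$, where the occupied spots of each color remain an initial segment. If $\rho$ displays both $S$ and $S'$, then the pump of $S$ turns $\rho[S]$ into $\rho[S']$ by at most $2M$ moves between spots.

Now let the next operation turn $\rho$ into $\rho'$. The configuration $\rho$ displays at least $q-M=2$ stations. One of them, say $S$, does not contain the node of the operation. We switch to $S$ as just described and let $S$ execute the operation, which turns $\rho[S]$ into $\rho'[S]$. Thus each operation costs $O(1)$ improving jumps. Since $\rho[S]=\rho$ whenever $\rho$ is a state, these jumps lead from $\sigma$ to~$\tau$. All gadgets have constant size and all other steps are explicit, so the sequence can be computed in polynomial time.
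\end{proof}

\subsection{Steering for $\Lambda=\frac12$}

It remains to build pumps. For an edge $hc$, a \emph{private neighbor} of $h$ is a neighbor of $h$ outside $N[c]$.

\begin{lemma}\label{lem:private}
If $G$ has minimum degree $\delta$, then every ball contains an edge $hc$ among the first three edges of its spine such that $h$ has at least $\lceil(\delta+1)/3\rceil$ private neighbors.
\end{lemma}
\begin{proof}
The sets $N[v_0]$ and $N[v_3]$ are disjoint. Hence each of the at least $\delta+1$ nodes of $N[v_0]$ lies in $N[v_i]\setminus N[v_{i+1}]$ for some $i\le2$. Take $h=v_i$ and $c=v_{i+1}$ for the most frequent~$i$.
\end{proof}

A \emph{cell} is a ball with such an edge, where $h$ and $c$ are sites. In a cell, $h$ has at least two private neighbors. It has at least three if $\delta\ge6$ and at least seven if $\delta\ge18$. We describe every pump for moves of a red agent. The full pump also contains a copy with the colors exchanged.

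\begin{lemma}\label{lem:basic}
For $\Lambda>\frac3{11}$, a $\p12$-pump exists.
\end{lemma}
\begin{proof}
Take two cells $h_1c_1$ and $h_2c_2$. In each, make two private neighbors of $h_i$ red. Put a blue agent on $h_1$. A red agent with utility less than $\p12$ is moved by five jumps.
\begin{enumerate}
\item She jumps to $c_1$, where she has view $(0,1)$ and utility $\p12$.
\item The blue agent now has view $(0,3)$. She jumps to $h_2$, where she has view $(0,2)$. This is improving by~\eqref{eq:threshold}.
\item The red agent is now segregated and jumps to $c_2$.
\item The blue agent returns to $h_1$, which is improving as in step 2.
\item The red agent is segregated again and jumps to her destination, where she has positive utility.\qedhere
\end{enumerate}
\end{proof}

For agents who like an even mix best, this is all we need.

\begin{theorem}\label{thm:half}
For every $\Delta$ there is $K$ such that every game with $\Lambda=\frac12$ and $b,e\ge K$ on a connected graph with all degrees between $3$ and $\Delta$ is $K$-steerable.
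\end{theorem}
\begin{proof}
Here $u^*=\p12$. Apply Lemma~\ref{lem:basic} and Proposition~\ref{prop:main}.
\end{proof}

\subsection{Steering for Other Peaks}

For other peaks, some agents may reject the offer $\p12$. We use a weak pump to operate a stronger one. A \emph{$(\theta,\theta')$-trap} is a gadget with an empty site $v$ on which a red agent would have utility $\theta'$, such that after a red agent is added on $v$, the pattern can be restored by $O(1)$ $\theta$-operations on sites.

\begin{lemma}\label{lem:boost}
If a $\theta$-pump, spots for $\theta$ and a $(\theta,\theta')$-trap exist, then a $\theta'$-pump exists.
\end{lemma}
\begin{proof}
Combine the trap with a $\theta$-station whose capacity is at least the number of operations that the trap needs. A red agent with utility less than $\theta'$ jumps to~$v$. The station then executes the operations that restore the trap. Their net effect on the station is that one more red spot is occupied. A $\theta$-move from this spot to the destination restores the station.
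\end{proof}

We first treat agents who prefer to be in the majority.

\begin{lemma}\label{lem:high}
If $G$ is regular and $\Lambda>\frac12$, then a $u^*$-pump exists.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic} we may assume that $u^*>\p12$, and by Lemma~\ref{lem:boost} it suffices to give a $(\p12,u^*)$-trap. Let $(s,o)$ be a feasible view with utility~$u^*$. Its fraction exceeds $\frac12$, so $s\ge o\ge1$. Let $v$ be the center of a ball. Give $v$ exactly $s$ red and $o$ blue neighbors, and make all nodes at distance $2$ from $v$ red.

Add a red agent on $v$, and consider a blue neighbor $w$ of~$v$. All neighbors of $w$ that are not red lie in $N(v)\setminus\{w\}$, so there are at most $\Delta-s-1$ of them. Thus $w$ has at least $s+1$ red neighbors and at most $o-1$ blue neighbors. Its fraction is at most $\frac o{s+o+1}<\frac12$, also after other blue agents are deleted. So we can delete all $o$ blue agents, and then the segregated agent on~$v$. Each former blue node still has at least $s\ge1$ red neighbors, so we can insert the blue agents again.
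\end{proof}

For agents who prefer to be in the minority, we strengthen the pump one utility level at a time.

\begin{lemma}\label{lem:low}
Let $G$ be regular with $\Delta\ge4$, and let $\Lambda<\frac12$. If a $\p12$-pump exists, then a $u^*$-pump exists.
\end{lemma}
\begin{proof}
List the feasible fractions $\frac12=g_0>g_1>\dots>g_k$, down to the largest one with utility~$u^*$. For $j<k$ we have $g_j>\Lambda$, as otherwise $p(g_j)>p(g_k)$. Hence $p(g_j)\ge\p12$, and every agent with fraction larger than $g_j$ admits a $p(g_j)$-deletion. By Lemma~\ref{lem:boost}, it suffices to give a $(p(g_j),p(g_{j+1}))$-trap for each $j<k$. Let $(s,o)$ be a feasible view with fraction $g_{j+1}$. Then $o\ge s+2$.

Suppose that $(s,o)=(0,2)$. Since $\frac25$ is feasible, we have $g_j\le\frac25$. In a cell, make $h$ and one more neighbor of $c$ blue, and give $h$ one red and one blue private neighbor. A red agent on $v=c$ has view $(0,2)$. The agent on $h$ then has two red neighbors and at least one blue neighbor, so her fraction is at least $\frac12$. Delete her. The agent on $c$ now has fraction $\frac12$. Delete her as well, and insert blue on $h$ again.

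Suppose that $(s,o)\ne(0,2)$. Let $v=v_2$ on the spine of a ball. Give $v$ exactly $s$ red and $o$ blue neighbors, with $v_1$ and $v_3$ among the blue ones. Make all nodes at distance $2$ from $v$ blue, with two exceptions: $v_0$ is red if $v_1$ has no red neighbor in $N(v)$, and $v_4$ is red if $v_3$ has no red neighbor in $N(v)$.

Add a red agent on~$v$. The spine is a shortest path, so $v_0v_3$, $v_1v_4$ and $v_1v_3$ are not edges. Hence each of $v_1,v_3$ has at most $\max(s+1,2)$ red neighbors, at least one of which is not~$v$. Each has at most $\Delta-s-o$ empty neighbors, and therefore at least $s+o$ occupied ones. So both agents have fraction at least
\[
1-\frac{\max(s+1,2)}{s+o+1}.
\]
If $s\ge1$, this equals $1-g_{j+1}>\frac12\ge g_j$. If $s=0$, then $o\ge3$, and it is at least $\frac12>\frac13\ge g_j$. Delete both agents. The agent on $v$ now has fraction $\frac{s+1}{s+o-1}>\frac{s+1}{s+o}$. The latter is a feasible fraction larger than $g_{j+1}$, so it is at least $g_j$. Delete her, and insert blue on $v_1$ and $v_3$ again.
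\end{proof}

Cubic graphs leave too little room for these traps, so we treat them directly.

\begin{lemma}\label{lem:cubic}
If $G$ is $3$-regular and $\frac3{11}<\Lambda<\frac12$, then a $u^*$-pump exists.
\end{lemma}
\begin{proof}
By~\eqref{eq:threshold}, $u^*$ equals $\p12$ or $\p13$. By Lemma~\ref{lem:basic} we may assume the latter. In a cell, the edge $hc$ lies in no triangle. Let $a$ and $d$ be the other neighbors of~$c$. If $N(a)=N(d)=N(h)$, then $G=K_{3,3}$, which is too small. So assume that $d$ has a neighbor $w\notin N(h)$, where we take $w=a$ if $a$ and $d$ are adjacent. Let $w'$ be the neighbor of $d$ other than $c$ and~$w$. Make $a$ and $w$ blue, and make $w'$ and both private neighbors of $h$ red. By the choice of $w$, no node receives both colors. The node $d$ is an additional empty site.

Take two such cells, a blue agent on $h_1$, and a $\p12$-station of capacity~$2$. A red agent with utility less than $u^*$ jumps to $c_1$, where she has view $(0,2)$. The blue agent jumps from $h_1$ to $h_2$, as in Lemma~\ref{lem:basic}. We insert red on $d_1$, which has a blue neighbor. Now the agent on $c_1$ has view $(1,1)$, and a $\p12$-move takes her to $c_2$. The blue agent returns to $h_1$. We insert red on $d_2$, and a $\p12$-move takes the agent on $c_2$ to the destination. Finally, the agents on $d_1$ and $d_2$ have view $(1,1)$, and we delete them.
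\end{proof}

For $\Lambda\le\frac3{11}$, step 2 of Lemma~\ref{lem:basic} is not improving. With larger degrees there is a replacement that uses only fractions of at least~$\frac12$.

\begin{lemma}\label{lem:small}
Let $\Lambda\le\frac12$. If $G$ is regular with $\Delta\ge18$ or is the $8$-regular torus, then a $\p12$-pump exists.
\end{lemma}
\begin{proof}
We first build a $\p34$-pump. Spots for $\p34$ are given by the view $(3,1)$. Take two cells and one occupied blue spot. Give $h_1$ two blue private neighbors and a red one, and give $h_2$ two red private neighbors and a blue one. Put a blue agent on $h_1$ and a red agent on $c_1$. The following jumps are improving and restore the pattern.
\begin{enumerate}
\item A red agent with utility less than $\p34$ jumps to $h_2$, where she has view $(2,1)$.
\item The blue agent on $h_1$ has view $(2,2)$ and jumps to $c_2$, where she has view $(0,1)$.
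\item The red agent on $c_1$ is segregated and jumps to the destination.
\item The blue agent on the spot jumps to $h_1$, where she has view $(2,1)$.
\item The red agent on $h_2$ has view $(2,2)$ and jumps to $c_1$, where she has view $(0,1)$.
\item The blue agent on $c_2$ is segregated and jumps to the spot.
\end{enumerate}

It remains to give a $(\p34,\p12)$-trap. If $\Delta\ge18$, take a cell in which $h$ is blue and has six blue private neighbors and a red one. A red agent on $v=c$ has view $(0,1)$. The agent on $h$ then has fraction $\frac79>\frac34$. Delete her, delete the segregated agent on $c$, and insert blue on $h$ again.

On the torus, let $v=(0,0)$ be the center of a ball and make $(1,1)$ blue. Make the four nodes $(\pm2,\pm2)$ blue and the other nodes at distance $2$ from $v$ red. A red agent on $v$ has view $(0,1)$. Insert red on the three empty diagonal neighbors of $v$, each of which has a blue neighbor. The agent on $v$ now has fraction $\frac45$ and can be deleted. Then the three new agents have fraction $\frac56$ and can be deleted as well.
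\end{proof}

Together, these lemmas give our main result.

\begin{theorem}\label{thm:regular}
For every $\Delta\ge3$ there is $K$ such that every game with $b,e\ge K$ on a connected $\Delta$-regular graph $G$ is $K$-steerable, provided that $\Lambda>\frac3{11}$, or $\Delta\ge18$, or $G$ is the $8$-regular torus.
\end{theorem}
\begin{proof}
A $\p12$-pump exists by Lemma~\ref{lem:basic} or Lemma~\ref{lem:small}. For $\Lambda=\frac12$ it is a $u^*$-pump. Otherwise a $u^*$-pump exists by Lemma~\ref{lem:high}, \ref{lem:low} or~\ref{lem:cubic}. Apply Proposition~\ref{prop:main}.
\end{proof}

\subsection{Limits of Steering}\label{sec:limits}

Call a function $\Phi$ on states \emph{$\lambda$-Lipschitz} if its values on two states that differ on $k$ nodes differ by at most $\lambda k$. The DoI and the number of monochromatic edges are $(\Delta+1)$-Lipschitz. In a steerable game, no informative function of this kind is monotone.

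\begin{corollary}\label{cor:lyapunov}
In a $K$-steerable game, let $\Phi$ be $\lambda$-Lipschitz and non-increasing along improving jumps. Then $\max\Phi-\min\Phi\le2\lambda K$.
\end{corollary}
\begin{proof}
By (S1), $\Phi$ is constant on $\mathcal S$. By (S2), every value is within $\lambda K$ of this constant.
\end{proof}

We now show that the bounds $3$ and $\frac3{11}$ in Theorem~\ref{thm:regular} are best possible. Rings have improving response cycles for $\Lambda\ge\frac12$~\cite{FLMS23}, but they also have a monotone quantity.

\begin{theorem}
For every $\Lambda$, the game with $r=b=e=\frac n3$ on a ring with $6\mid n$ is not $K$-steerable for any $K<\frac n6-\frac12$.
\end{theorem}
\begin{proof}
Number the nodes along the ring. Label a red agent on node $i$ with $i\bmod2$ and a blue agent with $(i+1)\bmod2$. Read the labels of the agents in cyclic order, and let $\Phi$ be the number of label changes. Removing an agent does not increase~$\Phi$. An improving jump ends next to an agent of the other color, who has the same label, so the arrival does not change~$\Phi$. Thus $\Phi$ is non-increasing, and it is $2$-Lipschitz. It is $0$ if the agents form one block of alternating colors, and at least $\frac{2n}3-2$ if each color forms a block. Apply Corollary~\ref{cor:lyapunov}.
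\end{proof}

For small peaks on cubic graphs, we use a potential that is a weighted sum over edges, as is common for Schelling games~\cite{CLM18,EFL19}.

\begin{theorem}
If $\Delta\le3$ and $\Lambda\le\frac3{11}$, then every sequence of improving jumps has length at most $6n$. In particular, no two distinct states can be reached from one another.
\end{theorem}
\begin{proof}
Let $\Phi$ be three times the number of edges between agents of different colors, minus the number of edges between agents of the same color. An agent with view $(s,o)$ contributes $3o-s$. The possible values are
\[
\begin{array}{c|cccccc}
\text{fraction} & 1 & \frac34 & \frac23 & \frac12 & \frac13 & \frac14\\[2pt]\hline
3o-s & \le0 & 1 & 2 & 3\text{ or }5 & 6 & 9
\end{array}
\]
By~\eqref{eq:threshold}, the utility is non-decreasing from left to right. So an improving jump takes the agent to a column further right and increases $\Phi$ by at least~$1$. Finally, $-|E|\le\Phi\le3|E|$ and $4|E|\le6n$.
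\end{proof}

\section{Reaching Equilibria}\label{sec:equilibria}

A state that is close to a NE need not be stable. To end in an exact equilibrium, the broker has to dismantle her gadgets. In this section, $G$ is $\Delta$-regular with $\Delta\ge3$, and $\Lambda\ge\frac12$. Let $K$ and $\mathcal S$ be as in Theorem~\ref{thm:regular}.

\subsection{Existence of Reachable Equilibria}

Call a state \emph{sealed} if every empty node has $\Delta$ red neighbors and every blue agent has a red neighbor. As in~\cite[Theorem~3.5]{FLMS23}, a sealed state is a NE. Indeed, a jump gives a red agent utility $0$ and a blue agent utility $\p1{\Delta+1}$, which is the smallest positive utility for $\Lambda\ge\frac12$. A red agent is \emph{spare}, and a blue agent is \emph{lone}, if she has $\Delta$ red neighbors.

\begin{theorem}\label{thm:equilibrium}
There is $K'$, depending only on $\Delta$, such that the following holds for $b,e\ge K'$. For every sealed state $\tau$ with at least $K'$ spare agents, there is a NE that differs from $\tau$ on at most $K'$ nodes and can be reached from every state in $\mathcal S$ by $O(n)$ improving jumps.
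\end{theorem}
\begin{proof}
Let $D=(\Delta+1)K$, $Q=(\Delta+1)(K+4D)+1$ and $K'=(\Delta+2)Q$. In $\tau$, exchange $Q$ distinct blue agents, one after another, with spare agents. Each exchange keeps the state sealed and destroys at most $\Delta+1$ spare agents. We obtain a sealed state $\tau_1$ with at least $Q$ lone and at least $Q$ spare agents. By (S2) and (S1), we can reach a state $\tau_2$ that differs from $\tau_1$ on at most $K$ nodes.

A \emph{defect} is an empty node with fewer than $\Delta$ red neighbors or a blue agent with no red neighbor. The state $\tau_2$ has at most $D$ defects. While there is a defect, we apply the first applicable rule.
\begin{enumerate}
\item If an empty node has a blue neighbor, a spare agent jumps there.
\item If two empty nodes are adjacent, then, since $G$ is connected, some empty node has both an empty and an occupied neighbor. It has $j$ red neighbors with $1\le j<\Delta$, and no blue neighbor. A lone agent jumps there and improves from $\p1{\Delta+1}$ to $\p1{j+1}$.
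\item Otherwise all empty nodes have $\Delta$ red neighbors, and some blue agent has $\Delta$ blue neighbors. She jumps to any empty node, and a spare agent jumps to her old node.
\end{enumerate}
In rules 1 and 3, each jumping agent improves from utility $0$ to a positive utility. A spare or lone agent leaves behind an empty node with $\Delta$ red neighbors, so her departure creates no defect. An arriving blue agent has a red neighbor, and her empty neighbors, if any, were defects before. Hence each rule removes a defect and creates none.

So there are at most $D$ rounds, and they change at most $4D$ nodes. Each node changed since $\tau_1$ destroys at most $\Delta+1$ spare or lone agents. By the choice of $Q$, both kinds remain available throughout. The final state is sealed and differs from $\tau$ on at most $2Q+K+4D\le K'$ nodes.
\end{proof}

This gives an average-case counterpart to the hardness result of~\cite{FLMS23}. It includes the balanced case $r=b$. Below, $\varepsilon>0$ is fixed, and \emph{almost every} means all but a fraction $\exp(-\Omega(n))$, where the constant may depend on $\Delta$ and~$\varepsilon$.

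\begin{corollary}
Let $G$ be connected and $\Delta$-regular with $\Delta\ge3$, and let $\Lambda\ge\frac12$. If $b,e\ge\varepsilon n$, $e\le\frac n{15\Delta}$ and $n$ is large enough, then from almost every state a NE can be reached by $O(n)$ improving jumps.
\end{corollary}
\begin{proof}
McCuaig and Shepherd~\cite{MS89} prove that every connected graph with $n\ge8$ nodes and minimum degree at least $2$ has a dominating set $Y$ with $|Y|\le\frac{2n}5$. Since $e+K'\le\frac n{\Delta+1}$, there is an independent set $I$ of size $e+K'$. Leave $e$ nodes of $I$ empty. Make the other nodes of $I$, all neighbors of $I$ and all nodes of $Y\setminus I$ red. This needs at most $\frac{2n}5+\Delta e+(\Delta+1)K'$ red agents. They are available, because
\[
r-\tfrac{2n}5-\Delta e\ \ge\ \tfrac n{10}-(\Delta+\tfrac12)e\ \ge\ \tfrac n{45}.
\]
Place the remaining agents arbitrarily on the remaining nodes. Every blue agent has a neighbor in $Y\setminus I$, so the state is sealed, and it has $K'$ spare agents. Apply Theorem~\ref{thm:equilibrium} and (S3).
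\end{proof}

\subsection{Price of Anarchy}

Every state has $\DoI\le(\Delta+1)b$, and the PoA is at most $\Delta$~\cite{BBLM22,FLMS23}. For regular graphs, \cite{FLMS23} gives a lower bound of about $\frac{\Delta+1}2$. We show that the full gap occurs on the standard grids, and that the broker chooses which end is reached.

\begin{corollary}
Let $G$ be the $\Delta$-regular torus with $\Delta\in\{4,8\}$ and a sufficiently large side length divisible by $15$. Let $\Lambda\ge\frac12$, $b,e\ge\varepsilon n$ and $b+e\le\frac{(1-\varepsilon)n}{\Delta+1}$. Then there are two NE $\tau^+$ and $\tau^-$ with
\[
\DoI(\tau^+)\ge(\Delta+1)b-O(1)\qquad\text{and}\qquad\DoI(\tau^-)\le\tfrac{\Delta+1}{\Delta}\,b+O(\sqrt n),
\]
such that from almost every state, each of them can be reached by $O(n)$ improving jumps. In particular, the PoA is $\Delta-o(1)$.
\end{corollary}
\begin{proof}
Let $P=\{(x,y): x+2y\equiv0\bmod5\}$ if $\Delta=4$, and $P=\{(x,y): x\equiv y\equiv0\bmod3\}$ if $\Delta=8$. The closed neighborhoods of the nodes in $P$ partition $V$, so $|P|=\frac n{\Delta+1}$.

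For $\tau^+$, put all blue agents and all empty nodes on $P$ and make the other nodes red. This state is sealed and has DoI $(\Delta+1)b$. The red agents on $P$ are spare, and there are at least $\varepsilon|P|$ of them.

For $\tau^-$, fill the nodes outside $P$ row by row with the blue agents. They lie in a band of $\frac{\Delta+1}\Delta b+O(\sqrt n)$ nodes. At least $|P|-\frac b\Delta-O(\sqrt n)\ge e+K'$ nodes of $P$ have no blue neighbor. Leave $e$ of them empty and make all remaining nodes red. Every blue agent has a red neighbor in $P$, so this state is sealed, and it has $K'$ spare agents. Only agents in or next to the band are not segregated.

Apply Theorem~\ref{thm:equilibrium} to both states. Changing $K'$ nodes changes the DoI by $O(1)$.
\end{proof}

\section{The Variant with Monotone Utilities}\label{sec:monotone}

In the model of Agarwal et al.~\cite{AEG21}, an agent with view $(s,o)$ has utility $\frac s{s+o}$, and utility $0$ if she has no neighbors. We keep all other definitions, so $u^*=1$. These agents seek complete segregation, and yet they can be steered.

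\begin{theorem}\label{thm:monotone}
For every $\Delta$ there is $K$ such that the monotone game with $b,e\ge K$ is $K$-steerable on every connected graph with all degrees between $6$ and $\Delta$, and on the $4$-regular torus.
\end{theorem}
\begin{proof}
We first adapt Section~\ref{sec:framework}. Lemma~\ref{lem:enable} holds, since a neighbor of the own color permits an insertion and a neighbor of the other color permits a deletion. In a head, let $z_3$ be blue, $z_4$ empty and all other nodes red. Then $z_4$ has neighbors of both colors, so every operation on it is permitted. This replaces Lemma~\ref{lem:head}. For $\theta\ge\frac23$, the view $(1,1)$ gives spots. The proofs of Lemmas~\ref{lem:cursor} and~\ref{lem:boost} and of Proposition~\ref{prop:main} use nothing else about the utility. So it suffices to build a $1$-pump.

In each cell, $h$ has at least three private neighbors. This follows from Lemma~\ref{lem:private}, and on the $4$-regular torus it holds for every edge. Take two cells, and give each $h_i$ two red private neighbors and a blue one. Put red agents on $h_1$ and $c_1$. A red agent with utility less than $\frac23$ jumps to $h_2$. The agent on $h_1$ has utility $\frac34$ and jumps to $c_2$, where she has utility~$1$. The agent on $c_1$ now has no neighbors and jumps to $h_1$. The agent on $h_2$ has utility $\frac34$ and jumps to $c_1$. Finally, the agent on $c_2$ has no neighbors and jumps to the destination. This is a $\frac23$-pump.

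For a $(\frac23,1)$-trap, take a cell in which $h$ is red and has one red and two blue private neighbors. A red agent on $v=c$ has utility $1$, and the agent on $h$ then has utility~$\frac12$. Delete the latter, delete the now isolated agent on $c$, and insert red on $h$ with utility~$\frac13$. Lemma~\ref{lem:boost} yields a $1$-pump.
\end{proof}

For example, take a large $4$-regular torus of even side length with $r\le\frac n2$ and $b,e=\Omega(n)$. From almost every state, improving jumps lead to a state in which, up to $O(1)$ exceptions, the two colors occupy opposite classes of the checkerboard. There, all but $O(1)$ agents have no neighbor of their own type.

\section{Discussion and Future Work}

In the games covered by our theorems, almost nothing about the outcome follows from the fact that every move is improving. Agents who prefer diversity can be segregated, and agents who prefer their own type can be mixed. A prediction of segregation or integration in these games therefore needs an assumption on which improving jumps are taken. Our results do not say what uniformly random jumps do.

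\subsection{Comparison with Swap Schelling Games}

In the single-peaked swap game with $\Lambda\le\frac12$ on almost regular graphs, every profitable swap decreases the number of monochromatic edges~\cite{BBLM22}. There, a broker can only increase integration in this sense. Empty nodes change the picture because they let the number of neighbors vary. An agent with a single neighbor can lose all her utility when that neighbor leaves for a small gain, and all our pumps are built on this asymmetry.

\subsection{Directions for Future Work}

For regular graphs with $4\le\Delta\le17$ other than the $8$-regular torus, we leave the peaks $\Lambda\le\frac3{11}$ open. Our constants are very large, so the statements on random states are asymptotic. It would be interesting to know from which size on a grid can be steered.

Our agents accept every strictly improving recommendation, as proposed in~\cite{FLMS23}. It is open how much power the broker keeps if agents accept only best responses, or if they anticipate the departure of their neighbors. Finally, with tolerance thresholds or plateau utilities, Lemma~\ref{lem:enable} can fail. We ask whether such games can still be steered up to a small fraction of the nodes.

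\end{document}
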